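\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\begin{document}

\begin{frontmatter}
\title{An elementary proof of perfect noise screening in convex cluster analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the main theorem of Banerjee, Mukherjee and Radchenko on the COSCI feature screening procedure. The theorem states that, with high probability, the clustering scores of $p_N$ unimodal noise features are all at most a constant times $\ln(p_N\vee n)/n$, where $n$ is the sample size. The original proof studies the empirical processes attached to a splitting criterion. Ours uses one binomial Chernoff bound and a geometric argument: the clusters occupy disjoint intervals of equal empirical density, and two sizeable clusters can coexist only if the underlying density has a nearly flat top. The argument also removes the trimming of extreme quantiles from the theorem, dispenses with the quantitative smoothness assumptions, and covers noise without moments, such as Cauchy noise.
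\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

We study the screening of non-informative features ahead of a cluster analysis. The COSCI procedure of Banerjee, Mukherjee and Radchenko \cite{BMR} builds a univariate convex clustering tree for each feature, scores the feature by the largest merge in its tree, and discards the features with low scores. Its theoretical basis is Theorem~1 of \cite{BMR}, a non-asymptotic bound that holds simultaneously for the scores of all the noise features.

The proof in \cite{BMR} represents each merge as a maximizer of an empirical criterion function and compares the increments of this function with those of its population version. The comparison requires five uniform inequalities. Four are derived from two empirical process tail bounds \cite[Theorems 2.14.9 and 2.14.25]{VW}, a peeling argument, and a maximal inequality from \cite{RM}. The fifth is obtained by reference to the consistency proof in \cite{RM}.

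We replace this argument by one that works directly with the merging algorithm. Its only probabilistic ingredient is a Chernoff bound on the number of observations in an interval. The empirical criterion function never appears, and its population version is needed only to interpret the hypothesis of the theorem. No result of \cite{BMR} or \cite{RM} is assumed.

\subsection{Connections to related literature}

The fusion criterion behind COSCI was studied by Hocking et al.\ \cite{Hocking}. Radchenko and Mukherjee \cite{RM} introduced the population clustering procedure and proved that it makes no splits for continuous, strictly unimodal densities. For a single feature they also obtained the rate $O_p(\ln n/n)$ for the small sample splits, away from the tails and from small clusters. The theorem in \cite{BMR} is a non-asymptotic version of that rate, uniform over the features. We know of no proof of it other than the original one.

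Several of our tools have earlier sources. Nguyen and Mamitsuka \cite{NM} showed that convex clustering places the clusters in disjoint balls, centered at the cluster means, whose radii are determined by the cluster sizes. Dunlap and Mourrat \cite{DM} extended this result to compactly supported measures. Lemma~\ref{lem:cells} is its univariate form at the moment of a merge, for which we give a direct proof. Lemma~\ref{lem:counts} is a standard relative deviation bound. Testing a function with one sign change against a linear function is a classical device; see Karlin and Novikoff \cite{KN}. The first integral in \eqref{eq:Delta} is the excess mass of M\"uller and Sawitzki \cite{MS}. Our contribution is the argument that combines these tools into a bound on merge sizes, together with the condition on the density that it requires.

\subsection{Organization of the paper}

Section~\ref{sec2} recalls the procedure and states the results, and Section~\ref{sec3} comments on their scope. The Appendix contains the regularity conditions and complete proofs.

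\section{Methodology and main results}\label{sec2}

Fix a feature, and let $x_1,\ldots,x_n$, with $n\ge2$, be independent observations from its density $g$. They are distinct with probability one. We call $g$ \emph{unimodal} if $\{g\ge t\}$ is an interval, possibly empty, for every $t>0$. Flat pieces are allowed. We write $|I|$ for the length of an interval $I$, and set $a\vee b=\max(a,b)$ and $a_+=a\vee0$.

\medskip\noindent\textit{Univariate merging algorithm.}
For a cluster $C$, let $n_C$ be its cardinality and $\bar x_C$ its mean. The algorithm begins with $n$ singletons, listed in increasing order. At each step it merges a pair of adjacent clusters, $A$ on the left and $B$ on the right, that minimizes
\[
d(A,B)=\frac{\bar x_B-\bar x_A}{n_A+n_B}.
\]
Ties are broken arbitrarily, and the algorithm stops when one cluster remains.

\medskip\noindent\textit{Merge sizes and scores.}
The size of this merge is $\min(n_A,n_B)/n$ if $n_A+n_B\ge n/2$, and zero otherwise. The score $S$ is the largest of the $n-1$ merge sizes. The trimmed score $S(\tau)$ takes into account only the merges for which the midpoint between $A$ and $B$ falls between the sample $\tau$- and $(1-\tau)$-quantiles. Thus $S(\tau)\le S$.

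\subsection{Theoretical support: Screening out the noise}

Let $\mathcal I_N$ index the $p_N$ noise features, with scores $S_j$ and $S_j(\tau)$. The features may be arbitrarily dependent. Conditions C1 and C2 below are those of \cite{BMR}. They are recalled in \ref{app:cond}, along with the constants $c_\tau$.

\begin{theorem}\label{thm1}
Let the noise features satisfy C1 and C2. For every $c_2>0$ there is a constant $b$, depending only on $c_2$ and on the value of $c_\tau$ at $\tau=1/400$, such that for all $n\ge2$ and $p_N\ge1$,
\[
\Pr\Bigl\{\max_{j\in\mathcal I_N}S_j\le b\,\frac{\ln(p_N\vee n)}{n}\Bigr\}\ge1-3p_N^{-c_2}.
\]
\end{theorem}

Theorem~1 of \cite{BMR} asserts this bound for $S_j(\tau)$, with probability at least $1-c_1p_N^{-c_2}$, provided $p_N\le\exp(\kappa n)$, for some positive $b,c_1,c_2,\kappa$ that may depend on $\tau$. Since $S_j(\tau)\le S_j$, it follows from Theorem~\ref{thm1} for all $\tau$ at once.

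We derive Theorem~\ref{thm1} from a tail bound for one feature, in which the density enters through a single number:
\begin{equation}\label{eq:Delta}
\Delta(g)=\inf\Bigl\{\int_{\mathbb R}(g-h)_+\,dx+\int_I(h-g)_+\,dx\ :\ h>0,\ I\text{ a bounded interval},\ h|I|\ge\tfrac12\Bigr\}.
\end{equation}
This number measures how far $g$ is from having a flat top that carries half of the probability. Like the score, it is unaffected by changes of location and scale.

\begin{theorem}\label{thm2}
Let $g$ be unimodal with $\Delta(g)\ge\delta$, where $0<\delta\le1$, and put $\gamma=(\delta/22)^5/4$. Then, for all $n\ge2$ and $s>0$,
\[
\Pr(S\ge s)\le3n^2\exp(-\gamma ns).
\]
\end{theorem}

The idea of the proof is as follows. At any merge, the clusters lie in disjoint intervals, centered at the cluster means, which all have the same empirical density $h$. If two of these intervals hold sufficiently many observations, then $g$ nearly reaches the level $h$ in both, and hence everywhere between them. On each of the two intervals, therefore, $g-h$ has essentially at most one sign change. It is also nearly orthogonal to the linear functions there, so it must be nearly zero. This produces a nearly flat top, which $\Delta(g)\ge\delta$ excludes.

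Theorem~\ref{thm2} requires neither smoothness nor moments, and so it applies beyond C1 and C2.

\begin{corollary}\label{cor1}
Let the noise features come from a fixed finite collection of location-scale families, each generated by a unimodal density that takes every positive value only on a Lebesgue null set. Then the conclusion of Theorem~\ref{thm1} holds, with $b$ depending only on $c_2$ and the collection.
\end{corollary}

\section{Discussion}\label{sec3}

Of condition C1, the proof uses only unimodality and continuity. The uniform bounds on the densities, their derivatives and their quantiles play no role, and merges in the tails need no separate treatment. Corollary~\ref{cor1} covers the Gaussian, Student, exponential and Cauchy noise in the simulation experiments of \cite{BMR}. The Cauchy case lies outside the original theorem, since the population procedure requires a finite mean.

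We have not optimized $\gamma$, and the resulting $b$ is far too large for choosing a threshold in practice. Like Theorem~1 of \cite{BMR}, our results concern only the noise features. They say nothing about the detection of signal features.

\appendix
\section{Regularity conditions and proofs}

\subsection{Regularity conditions}\label{app:cond}

Let $P$ be a distribution with a finite mean and a unimodal density $g$. Write $\mu_{L,R}$ for its conditional mean on $(L,R)$, with $\mu_{a,a}=a$. The population criterion function is
\[
G_{L,R}(a)=\mu_{a,R}-\mu_{L,a},\qquad a\in[L,R].
\]
The population procedure \cite[Section 2.2]{RM} starts from the interior of the support. If $G_{L,R}$ attains its maximum at an interior point, the interval $(L,R)$ is \emph{split} at that point. Otherwise it is \emph{truncated}: one or both endpoints move inward continuously, and an endpoint moves only while it maximizes the criterion function of the current interval. The procedure continues until all the intervals are empty. Every interval met along the way is called a \emph{population cluster}.

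Let $g_j$, $q_j$ and $G^j$ be the density, quantile function and criterion function of the $j$th feature, after standardization. The conditions of \cite{BMR} ask for positive constants $D$, $D_\tau$ and $c_\tau$ such that the following hold for every $j\in\mathcal I_N$ and $\tau\in(0,1)$.
\begin{enumerate}
\item[C1:] The density $g_j$ is unimodal and differentiable, $\|g_j\|_\infty+\|g_j'\|_\infty<D$, $|q_j(\tau)|+|q_j(1-\tau)|<D_\tau$, and $g_j$ exceeds $c_\tau$ at $q_j(\tau)$ and at $q_j(1-\tau)$.
\item[C2:] If $(L,R)$ is a population cluster of probability at least $0.49$, and an endpoint $t\in\{L,R\}$ maximizes $G^j_{L,R}$ and lies in $[q_j(\tau),q_j(1-\tau)]$, then $|(G^j_{L,R})'(t)|>c_\tau$.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm2}}

Let $P$ be the distribution with density $g$, and let $P_n$ be the empirical measure. We use two lemmas, both proved in \ref{app:lem12}.

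\begin{lemma}\label{lem:cells}
For every merge there is an $h>0$ with the following property. To each cluster $C$ present just before the merge, assign its \emph{cell}, the open interval with midpoint $\bar x_C$ and length $n_C/(nh)$. Then the cells are disjoint, each cluster lies in its cell, and the cells of the two merging clusters share an endpoint.
\end{lemma}

\begin{lemma}\label{lem:counts}
Let $0<\epsilon<1$ and $0<\sigma\le1/2$. With probability at least $1-3n^2\exp(-\epsilon^2\sigma n/4)$, every interval $J$ satisfies
\begin{gather}
|P_n(J)-P(J)|\le\epsilon,\label{eq:abs}\\
P(J)\ge(1-\epsilon)P_n(J)\quad\text{if }P_n(J)\ge\sigma.\label{eq:rel}
\end{gather}
\end{lemma}

We may assume $s\le1$. Put $\eta=\delta/22$, $\epsilon=\eta^2$ and $\sigma=\eta s$, so that $\epsilon^2\sigma/4=\gamma s$. It suffices to show that no merge has size at least $s$ when \eqref{eq:abs} and \eqref{eq:rel} hold.

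Suppose that some merge does, and take its cells from Lemma~\ref{lem:cells}. Rescaling the line changes neither $\Delta(g)$ nor \eqref{eq:abs}--\eqref{eq:rel}, so we may assume $h=1$. Then every cell $I$ satisfies
\begin{equation}\label{eq:match}
P_n(I)=|I|\le1\qquad\text{and}\qquad\int_I(x-z)\,dP_n=\int_I(x-z)\,dx\quad\text{for all }z\in\mathbb R.
\end{equation}

\medskip\noindent\textit{Step 1: the deficit below level one.}
We claim that
\begin{equation}\label{eq:deficit}
\int_I(1-g)_+\,dx\le5\eta\qquad\text{for every cell }I.
\end{equation}
This is clear if $|I|<\sigma$, because $\sigma\le\eta$. Call the other cells \emph{large}. By \eqref{eq:rel}, the average of $g$ over a large cell is at least $1-\epsilon$. Hence the interval $K=\{g\ge1-\epsilon\}$ meets every large cell.

Let $I=(\alpha,\beta)$ be large. Both merging cells are large, so $K$ also contains a point outside $I$. By symmetry, suppose that this point is to the right of $I$, and let $z=\inf(K\cap I)$. The function $f=g-1+\epsilon$ is negative on $(\alpha,z)$ and nonnegative on $(z,\beta)$. Therefore, by \eqref{eq:match},
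\[
\int_I|x-z|\,|f|\,dx=\int_I(x-z)f\,dx=\int_I(x-z)\,d(P-P_n)+\epsilon\int_I(x-z)\,dx\le2\epsilon.
\]
In the last inequality we used $|I|\le1$, the bound \eqref{eq:abs}, and the identity
\[
\int_I(x-z)\,d(P-P_n)=\int_z^\beta(P-P_n)(y,\beta)\,dy-\int_\alpha^z(P-P_n)(\alpha,y)\,dy.
\]
Now bound $(1-g)_+$ by $1$ where $|x-z|<\eta$, and by $\epsilon+|x-z|\,|f|/\eta$ elsewhere. Its integral over $I$ is then at most $2\eta+\epsilon+2\epsilon/\eta\le5\eta$, which proves \eqref{eq:deficit}.

\medskip\noindent\textit{Step 2: the excess above level one.}
Let $J=\{g\ge1\}$, and let $J^*$ be the union of $J$ and all the cells that meet $J$. Both sets are bounded intervals, possibly empty. The cell of any observation in $J^*$ is contained in $J^*$, so $P_n(J^*)\le|J^*|$ by \eqref{eq:match}. Also, $J^*\setminus J$ is covered by the cells that contain an endpoint of $J$, and there are at most two of them. Hence \eqref{eq:abs} and \eqref{eq:deficit} give
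\[
\int_{\mathbb R}(g-1)_+\,dx=P(J^*)-|J^*|+\int_{J^*\setminus J}(1-g)\,dx\le\epsilon+10\eta\le11\eta.
\]

\medskip\noindent\textit{Conclusion.}
The merge has positive size, so its two cells and their common endpoint form an interval of length at least $1/2$. Using this interval and $h=1$ in \eqref{eq:Delta}, we obtain $\Delta(g)\le11\eta+10\eta<\delta$, a contradiction.\hfill$\Box$

\subsection{Proof of Theorem \ref{thm1} and Corollary \ref{cor1}}

It remains to bound $\Delta$ from below. For $h>0$ and $0<c<1$ we have, pointwise,
$h\le g\,\mathbf 1\{g>(1-c)h\}+(h-g)_+/c$.
Integration over an interval $I$ with $h|I|\ge1/2$ gives
\begin{equation}\label{eq:level}
\frac12\le P\{g>(1-c)h\}+\frac1c\int_I(h-g)_+\,dx.
\end{equation}
In \ref{app:lem3} we deduce the next lemma from this inequality.

\begin{lemma}\label{lem:C2}
Assume C1 and C2, and put $c=\min(c_{1/400},1/2)$. Then $\Delta(g_j)\ge c/200$ for every $j\in\mathcal I_N$.
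\end{lemma}

Apply Theorem~\ref{thm2} with $\delta=c/200$ and $s=b\ln(p_N\vee n)/n$, where $b=(3+c_2)/\gamma$. The union bound yields
\[
\Pr\Bigl(\max_{j\in\mathcal I_N}S_j\ge s\Bigr)\le3p_Nn^2(p_N\vee n)^{-3-c_2}\le3p_N^{-c_2}.
\]
This proves Theorem~\ref{thm1}.

The same calculation proves Corollary~\ref{cor1}, once we know that $\Delta(g)>0$ for each of the finitely many generating densities. The function $t\mapsto P\{g>t\}$ is continuous, so there are levels $0<t<t'$ with $P\{g>t\}<1/2$ and $P\{g>t'\}>0$. If $h\le t'$, the first integral in \eqref{eq:Delta} is at least $\int(g-t')_+\,dx>0$. If $h>t'$, then \eqref{eq:level} with $c=1-t/t'$ shows that the second is at least $(1-t/t')(1/2-P\{g>t\})>0$.\hfill$\Box$

\subsection{Proof of Lemmas \ref{lem:cells} and \ref{lem:counts}}\label{app:lem12}

\noindent\textit{Lemma \ref{lem:cells}.}
Put $I_C(\lambda)=(\bar x_C-\lambda n_C,\ \bar x_C+\lambda n_C)$. For adjacent clusters $A$ and $B$, the interval $I_A(\lambda)$ lies to the left of $I_B(\lambda)$ exactly when $\lambda\le d(A,B)$, and they touch when $\lambda=d(A,B)$. Let $\lambda_k>0$ be the minimal value of $d$ at step $k$. The intervals $I_C(\lambda_k)$ of the current clusters are then disjoint, and those of the merging pair $A,B$ share an endpoint.

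Joining these two gives an interval of length $2\lambda_k(n_A+n_B)$. Its midpoint is its center of mass, $(n_A\bar x_A+n_B\bar x_B)/(n_A+n_B)$, so it equals $I_{A\cup B}(\lambda_k)$. Thus the intervals $I_C(\lambda_k)$ are still disjoint after the merge, which implies $\lambda_{k+1}\ge\lambda_k$. The inclusions $C\subset I_C(\lambda)$ hold for singletons and are preserved both by joining and by increasing $\lambda$. By induction they hold at every step. Take $h=1/(2n\lambda_k)$.\hfill$\Box$

\medskip\noindent\textit{Lemma \ref{lem:counts}.}
Put $t=\epsilon/2$. It suffices to show that, with the stated probability,
\begin{equation}\label{eq:onesided}
(1-t)P_n(J)\le P(J)+t\sigma\qquad\text{for all intervals }J.
\end{equation}
Indeed, \eqref{eq:onesided} immediately gives \eqref{eq:rel} and $P_n(J)-P(J)\le\epsilon$. Adding \eqref{eq:onesided} over the at most two intervals that form the complement of $J$ gives $P(J)-P_n(J)\le t(1+2\sigma)\le\epsilon$.

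After applying the distribution function, we may assume that $P$ is uniform on $[0,1]$. For a fixed $J\subset[0,1]$, the binomial count $N=nP_n(J)$ satisfies
\[
\mathrm E\,e^{tN}\le\exp\{n|J|(e^t-1)\}\le\exp\{tn|J|/(1-t)\}.
\]
By Markov's inequality, $\Pr\{(1-t)N>n|J|+y\}\le e^{-ty}$ for $y\ge0$, and this bound is trivial for $y<0$. Take $y=t\sigma n-2$, and sum over the at most $n^2$ intervals $[i/n,k/n]$ with $0\le i<k\le n$. The total is at most $n^2e^{2t}\exp(-t^2\sigma n)\le3n^2\exp(-\epsilon^2\sigma n/4)$. Every subinterval of $[0,1]$ lies in one of these intervals that is longer by at most $2/n$, and \eqref{eq:onesided} follows.\hfill$\Box$

\subsection{Proof of Lemma \ref{lem:C2}}\label{app:lem3}

We drop the index $j$. By C1, $g$ is unimodal, and it is positive and continuous in the interior of its support.

\medskip\noindent\textit{Step 1: no population cluster of probability at least $0.49$ is split.}
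For strictly unimodal densities this is contained in \cite[Proposition 3]{RM}. We give a direct proof that allows flat pieces.

Suppose that such a cluster $(L,R)$ is split, and let $M=\max G_{L,R}$. Let $Q$ be the quantile function of $P$ conditioned on $(L,R)$, and write the split point as $Q(u_0)$. The function
\[
H(u)=u(1-u)\{M-G_{L,R}(Q(u))\}=Mu(1-u)-\int_0^u\{\mu_{L,R}-Q(v)\}\,dv
\]
is nonnegative and vanishes at $0$, $u_0$ and $1$. Since $H''=P(L,R)/g(Q)-2M$, the set $\{H''\le0\}$ is an interval. It meets both $(0,u_0)$ and $(u_0,1)$, because a strictly convex function is negative between two of its zeros. On this interval $H$ is concave and nonnegative with an interior zero, so it vanishes. On each remaining piece of $[0,1]$ it is convex and nonnegative with zero boundary values, so it vanishes there too. Hence $H''\equiv0$, and $g$ is constant on $(L,R)$.

If $g$ is constant on a cluster, then so is the criterion function. If that cluster has probability at least $0.49$, then C2, with $\tau$ small enough, forbids it to have an endpoint in the interior of the support. So $(L,R)$ is the whole support. But then the larger piece of the split is such a cluster and does have an interior endpoint, a contradiction.

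\medskip\noindent\textit{Step 2: the density is low at the truncated points.}
By Step~1, the procedure shrinks the support continuously until it reaches a cluster $J_0$ of probability $0.49$. Take $\tau=1/400$, and let $T$ consist of the points of $[q(\tau),q(1-\tau)]$ outside the closure of $J_0$. Then $P(T)\ge0.505$.

Each $t\in T$ was crossed by a moving endpoint. It is therefore an endpoint of a population cluster $J_t=(L,R)\supset J_0$, and it maximizes $G_{L,R}$. By symmetry, suppose that $t=L$. The inequality $G_{L,R}(L)\ge G_{L,R}(R)$ says that $\mu_{L,R}-L\ge|J_t|/2$; in particular, $J_t$ is bounded. Differentiating $\mu_{a,R}$ and $\mu_{L,a}$ at $a=L$ gives
\[
G_{L,R}'(L)=\frac{g(t)(\mu_{L,R}-L)}{P(J_t)}-\frac12.
\]
This derivative is nonpositive because $L$ is a maximizer, so by C2 it is less than $-c$. Consequently,
\begin{equation}\label{eq:low}
g(t)\le(1-2c)\,P(J_t)/|J_t|\qquad\text{for all }t\in T.
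\end{equation}

\medskip\noindent\textit{Conclusion.}
Suppose that some $h$ and $I$ make the sum in \eqref{eq:Delta} less than $c/200$. Then, for $t\in T$,
\[
P(J_t)-h|J_t|\le\int_{\mathbb R}(g-h)_+\,dx<c/200\le c\,P(J_t),
\]
so that $P(J_t)/|J_t|\le h/(1-c)$. By \eqref{eq:low} and $1-2c\le(1-c)^2$, we have $g\le(1-c)h$ on $T$. Thus $P\{g>(1-c)h\}\le0.495$, and \eqref{eq:level} gives $1/2<0.495+0.005$, a contradiction.\hfill$\Box$

\end{document}
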